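\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\hG}{\hat{\Gamma}}
\newcommand{\fopt}{f^{\mathrm{opt}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Optimality Guarantees for Coordinate Descent in\\ Learning Bayesian Networks from Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

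\begin{abstract}
This paper studies how close coordinate descent comes to the optimum of the $\ell_0$-penalized Gaussian likelihood over directed acyclic graphs. For $m$ nodes, $n$ samples and a penalty $\lambda^2\asymp\log m/n$, the best available bound on the optimality gap is of order $d_{\max}m^2\sqrt{\log m/n}$, where $d_{\max}$ is the degree of the search graph, and it requires $n/\log n\gtrsim m^2\log m$. When the search is unrestricted, we prove that every coordinate-wise minimum has a gap of order $m^2\log m/n$ as soon as $n\ge16m$. The algorithm attains this rate on a tree. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time method improves on it, and on nearly isotropic models not even the leading constant can be improved. We also prove an oracle inequality that allows restricted searches and needs only $n\gtrsim\log m$. For well-conditioned models whose moral graph has bounded degree, it shows that the gap per node vanishes whenever $n/\log m\to\infty$, for every order of the updates. Finally, we give conditions under which the algorithm returns the true graph.
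\end{abstract}

\section{Introduction}

A Bayesian network describes the dependence among random variables through a directed acyclic graph (DAG). In most applications the DAG has to be estimated from observational data. Constraint-based methods do this by testing conditional independence \citep{spirtes}. Score-based methods minimize a penalized likelihood, and hybrid methods minimize it within a pre-selected set of edges.

For Gaussian models, the minimizer of the $\ell_0$-penalized likelihood has good statistical properties in high dimensions \citep{vdgb}, and small instances can be solved by integer programming \citep{xu24}. Much of the finite-sample theory concerns such global minimizers; a recent example is \citet{deng}. Computing them is difficult. Structure learning is NP-hard even with large samples \citep{chm}. In the Gaussian case it amounts to finding a sparsest Cholesky factor \citep{ru}, and the related minimum fill-in problem has no polynomial-time approximation scheme unless $\mathsf P=\mathsf{NP}$ \citep{cao}.

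Local search is the usual alternative. Greedy equivalence search is consistent under faithfulness \citep{chickering}, and in high dimensions under stronger conditions \citep{nandy}. Coordinate descent scales to large graphs \citep{fu,aragam}, and its first optimality guarantee is due to \citet{xu25}. Their main theorem states that, with high probability, every coordinate-wise minimum is within
\begin{equation}\label{eq:old}
\mathcal O\Big(\sqrt{d_{\max}^2m^4\log m/n}\Big)
\end{equation}
of the optimal value. Here $d_{\max}$ is the degree of the super-structure, the set of edges that the algorithm may use. The theorem assumes $\lambda^2=\mathcal O(\log m/n)$, $n/\log n\gtrsim m^2\log m$, and two-sided spectral bounds on the population fit of every candidate DAG. We know of no later improvement. \citet{xu25} ask whether the rate and the sample size can be improved, and whether some orderings lead to consistency.

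\textbf{Contributions:} We address these questions without changing the algorithm.
\begin{enumerate}
\item[i)] With a complete super-structure, every coordinate-wise minimum has gap at most $\binom m2\lambda^2/\hat\rho$, where $\hat\rho$ is the smallest eigenvalue of the sample correlation matrix. For $n\ge16m$, this replaces the rate $m^3\sqrt{\log m/n}$ given by \eqref{eq:old} with $m^2\log m/n$ (Theorem~\ref{thm:main}).
\item[ii)] For any super-structure and $n\gtrsim\log m$, the gap obeys an oracle inequality (Theorem~\ref{thm:main}). For sparse moral graphs the resulting bound is linear in $m$ (Corollary~\ref{cor:sparse}).
\item[iii)] The rate in i) is attained by the algorithm (Proposition~\ref{prop:star}). Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time method guarantees a gap of $(1-\varepsilon)\binom m2\lambda^2$ when $n=\lceil m^c\rceil$, for any $c>1$ (Theorem~\ref{thm:hard}).
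\item[iv)] If the search is confined to a valid ordering and no edge is too weak, the output is the true DAG (Theorem~\ref{thm:exact}).
\end{enumerate}
We also find that \eqref{eq:old} can fail for an incomplete super-structure, even the true moral graph. Our oracle inequality contains the missing approximation term.

Several of our tools come from earlier work. Comparing a stationary point with a sparse competitor through restricted strong convexity is the basis of the restricted optimality results for sparse regression of \citet{jain} and \citet{liu}; see also \citet{zhang}. Uniform control of the likelihood over DAGs follows \citet{vdgb}, and the analysis of spacer steps follows \citet{hazimeh} and \citet{xu25}. Corollary~\ref{cor:sparse} uses the polynomial approximation argument of \citet{demko}, which \citet{benzi} applied to Cholesky factors. The hardness proof uses the fact that vectors in a random subspace are well spread, which goes back to \citet{kashin}. Like the reduction of \citet{cao}, it attaches many new nodes to a small hard instance.

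\section{Problem Setup}

Let $V=\{1,\dots,m\}$ with $m\ge3$. We identify a directed graph on $V$ with its edge set $E$, write $E_v$ for the parents of $v$, and put $\deg(E)=\max_v|E_v|$. We observe $n$ independent copies of
\[
X={B^\star}^\T X+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Omega^\star),
\]
where $\Omega^\star$ is diagonal and positive definite and the support $E^\star$ of $B^\star$ is a DAG. Faithfulness is not assumed. Let $\Sigma$ be the covariance of $X$, and let $\hS=n^{-1}\sum_iX^{(i)}X^{(i)\T}$. The smallest eigenvalues of the corresponding correlation matrices are $\rho$ and $\hat\rho$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

A matrix $\Gamma\in\R^{m\times m}$ is \emph{feasible} if its diagonal is positive and its off-diagonal support $E(\Gamma)$ is a DAG. It represents the precision matrix $\Gamma\Gamma^\T$. For a non-random $\lambda>0$, the objective is
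\begin{equation}\label{eq:f}
f(\Gamma)=\ell(\Gamma)+\lambda^2|E(\Gamma)|,\qquad
\ell(\Gamma)=\sum_v\ell_v(\Gamma_{\cdot v}),\qquad
\ell_v(x)=-2\log x_v+x^\T\hS x .
\end{equation}
Let $\fopt_k$ be the infimum of $f$ over feasible matrices of in-degree at most $k$, and let $\fopt=\fopt_\infty$. If $n<m$, then $\fopt=-\infty$. In high dimensions we therefore take $k\asymp n/\log m$, as \citet{vdgb} do. The true parameter is $\Gamma^\star=(I-B^\star){\Omega^\star}^{-1/2}$, and we set $\ell^\star=\ell(\Gamma^\star)$.

Let $\sigma^2_{v|S}$ and $\hat\sigma^2_{v|S}$ be the population and sample residual variances in the regression of $X_v$ on $X_S$. For a DAG $E$, the minimizer $\hG_E$ of $\ell$ subject to $E(\Gamma)\subseteq E$ has value
\begin{equation}\label{eq:L}
\hat L(E)=m+\sum_v\log\hat\sigma^2_{v|E_v}.
\end{equation}
Define $\Gamma^\star_E$ in the same way with $\Sigma$ in place of $\hS$. Then $C_E={\Gamma^\star_E}^\T\Sigma\Gamma^\star_E$ is the correlation matrix of the population residuals.

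\begin{definition}[Approximation error of a DAG]
We put $K(E)=-\log\det C_E$ and $a(E)=\|C_E\|$.
\end{definition}

The number $K(E)$ is twice the Kullback--Leibler divergence from the law of $X$ to the model with graph $E$. If $P_v$ is the set of predecessors of $v$ in a topological ordering of $E$, then
\begin{equation}\label{eq:K}
K(E)=\sum_v\log\big(\sigma^2_{v|E_v}/\sigma^2_{v|P_v}\big),
\end{equation}
and every term is nonnegative. We have $a(E)\ge1$, with equality when $K(E)=0$.

\section{Coordinate Descent for DAG Learning}

We recall the algorithm of \citet{xu25}, which they call CD-$\ell_0$. Its inputs are a super-structure $H$, an ordering of the nodes, and a feasible starting point with edges in $H$. Here $H$ is a nonempty set of ordered pairs of distinct nodes, non-random unless we say otherwise, and $d_{\max}=\deg(H)$. We call $H$ \emph{complete} if it contains all such pairs.

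A sweep visits the rows $u$ in the given order and does the following.
\begin{enumerate}
\item It sets $\Gamma_{uu}$ to the positive root of $\hS_{uu}z^2+z\sum_{j\ne u}\hS_{uj}\Gamma_{ju}=1$.
\item For each $(u,v)\in H$ in turn, it computes $\gamma=-\hS_{uu}^{-1}\sum_{j\ne u}\hS_{uj}\Gamma_{jv}$. It sets $\Gamma_{uv}=\gamma$ if $\hS_{uu}\gamma^2\ge\lambda^2$ and the edge $(u,v)$ closes no cycle. Otherwise it sets $\Gamma_{uv}=0$.
\end{enumerate}
Each time a support has recurred a prescribed number of times, a \emph{spacer step} updates every nonzero entry once, without thresholding. No update increases $f$. The output is the limit of the iterates.

\begin{definition}[Coordinate-wise minimum]
A feasible $\hG$ with $E(\hG)\subseteq H$ is a \emph{CW minimum} if $f$ cannot be lowered by changing one entry while keeping the matrix feasible and its edges in $H$.
\end{definition}

Rescaling the variables, and inversely the rows of $\Gamma$, shifts $f$ by a constant and commutes with the updates. In proofs we may therefore give either $\hS$ or $\Sigma$ a unit diagonal. When working in column $v$, we write $g(x)=\frac12\nabla\ell_v(x)=\hS x-e_v/x_v$.

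\begin{proposition}\label{prop:cw}
Let $\hS$ have unit diagonal. A feasible $\hG$ with edge set $\hat E\subseteq H$ is a CW minimum if and only if each column $x=\hG_{\cdot v}$ satisfies:
i) $g_u(x)=0$ for $u\in\hat E_v\cup\{v\}$;
ii) $|x_u|\ge\lambda$ for $u\in\hat E_v$; and
iii) $|g_u(x)|\le\lambda$ for every $(u,v)\in H\setminus\hat E$ that closes no cycle.
\end{proposition}

\begin{proof}
The function $\ell_v$ is convex in $x_v$. For $u\ne v$, adding $s$ to $x_u$ changes $\ell_v$ by $2sg_u(x)+s^2$. A nonzero entry is thus optimal exactly when $g_u(x)=0$ and the cost $x_u^2$ of deleting it is at least $\lambda^2$. A zero entry that may be changed is optimal exactly when the largest possible gain $g_u(x)^2$ is at most $\lambda^2$.
\end{proof}

\section{Convergence and Optimality Guarantees}

Our high-dimensional statements use the following tuning. The typical choice is $\tau=\log m$ and $\lambda^2\asymp\log m/n$. We have not tried to optimize the numerical constants.

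\begin{assumption}[Tuning]\label{ass}
For some $\tau\ge\log m$, we have $n\ge800\tau$ and $\lambda^2\ge5000\tau/(\rho n)$. We set $k=\infty$ if $n\ge800(m+\tau)$, and $k=\lfloor n/(800\tau)\rfloor$ otherwise.
\end{assumption}

Assumption~\ref{ass} implies $k\lambda^2\ge3/\rho$.

\subsection{Convergence}

\citet{xu25} establish convergence when $\hS$ is positive definite. We also need it when $n<m$. Although $f$ is then unbounded below, the iterates remain sparse.

\begin{theorem}\label{thm:conv}
If $n\ge m$, then CD-$\ell_0$ almost surely converges to a CW minimum. For general $n$, suppose that Assumption~\ref{ass} holds, and that either $d_{\max}\le k$ or the starting point is $\diag(\hS)^{-1/2}$. Then, with probability at least $1-2e^{-\tau}$, CD-$\ell_0$ converges to a CW minimum of in-degree at most $k$. The event does not depend on $H$ or on the ordering.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. For standardized data, $\diag(\hS)^{-1/2}$ is the default starting point $I$.

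\subsection{Optimality guarantees}

For an ordering $\pi$ of $V$, let $H_\pi$ be the DAG formed by the edges of $H$ that point forward in $\pi$.

\begin{theorem}\label{thm:main}
The following statements hold simultaneously for all CW minima $\hG$ and all topological orderings $\pi$ of $E(\hG)$.
\begin{enumerate}
\item If $H$ is complete and $\hS$ is positive definite, then for every $\lambda$,
\[
0\le f(\hG)-\fopt\le\binom m2\frac{\lambda^2}{\hat\rho}.
\]
\item If $H$ is complete and $n\ge16m$, then $f(\hG)-\fopt\le9\binom m2\lambda^2/\rho$ with probability at least $1-2e^{-n/32}$.
\item Let $H$ be arbitrary and let Assumption~\ref{ass} hold. With probability at least $1-7e^{-\tau}$, whenever $\hG$ has in-degree at most $k$,
\[
0\le f(\hG)-\fopt_k\le\frac{1000}{\rho^2}\min_{\substack{E\subseteq H_\pi\\ \deg(E)\le k}}\Big\{K(E)+\lambda^2|E|+a(E)\frac{m\tau}{n}\Big\}.
\]
\end{enumerate}
\end{theorem}

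Part 1 is a certificate that can be computed from the data. Part 2 gives the rate $m^2\log m/n$ when $\lambda^2=\mathcal O(\log m/n)$. Part 3 bounds the gap by the best trade-off between fit and sparsity available in the ordering that the algorithm reaches.

\begin{remark}[Comparison with \eqref{eq:old}]\label{rem:compare}
\citet{xu25} assume $E^\star\subseteq H$, and their proof uses that the singular values of $\Gamma^\star_E$ lie in $[\underline\kappa,\bar\kappa]$ for every DAG $E\subseteq H$. This implies $\rho\ge\underline\kappa^2/\bar\kappa^2$ and $a(E)\le\bar\kappa^2/\underline\kappa^2$. Our constants are therefore bounded whenever theirs are.

For an incomplete $H$ with $d_{\max}\le k$, there are two cases. If $K(H_\pi)=0$, then part 3 with $E=H_\pi$ gives a gap of order $d_{\max}m\lambda^2$, which is $d_{\max}m\log m/n$ for the typical tuning. If $K(H_\pi)>0$, the gap does not vanish at all. Indeed, $f(\hG)\ge\hat L(H_\pi)$, and for a fixed model $\hat L(H_\pi)-\fopt\to K(H_\pi)$ as $n\to\infty$ and $\lambda\to0$. Proposition~\ref{prop:star} shows that the second case occurs.
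\end{remark}

The proof of Theorem~\ref{thm:main} rests on three lemmas. The first is deterministic. It uses the fact that no edge of $H_\pi$ can close a cycle, so that within $H_\pi$ the acyclicity constraint disappears.

\begin{lemma}\label{lem:compare}
Let $k\le\infty$. Suppose that all principal submatrices of order at most $2k+1$ of the sample correlation matrix have eigenvalues at least $\mu\in(0,1]$. Let $\hG$ be a CW minimum with edge set $\hat E$ and topological ordering $\pi$, and let $E\subseteq H_\pi$. If $\deg(\hat E),\deg(E)\le k$, then
\[
\ell(\hG)+\mu\lambda^2|\hat E\setminus E|\le\hat L(E)+\frac{\lambda^2}{\mu}|E\setminus\hat E|.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Give $\hS$ a unit diagonal. Let $x$ and $y$ be the $v$th columns of $\hG$ and $\hG_E$, and put $S=\hat E_v$ and $T=E_v$. The vector $y-x$ has at most $2k+1$ nonzero entries. By convexity of $-\log$ and Proposition~\ref{prop:cw},
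\begin{align*}
\ell_v(y)-\ell_v(x)&\ge2g(x)^\T(y-x)+\mu\|y-x\|^2\\
&\ge\sum_{u\in T\setminus S}\big(\mu y_u^2-2\lambda|y_u|\big)+\mu\sum_{u\in S\setminus T}x_u^2
\ \ge\ -\frac{\lambda^2}{\mu}|T\setminus S|+\mu\lambda^2|S\setminus T|.
\end{align*}
Summing over $v$ proves the claim.
\end{proof}

We use two standard tail bounds. First, by \citet[Theorem II.13]{ds}, the singular values of an $n\times s$ standard Gaussian matrix with $s\le n$ lie in
\begin{equation}\label{eq:ds}
[\sqrt n-\sqrt s-z,\ \sqrt n+\sqrt s+z]\quad\text{with probability at least }1-2e^{-z^2/2}.
\end{equation}
Second, by \citet[Lemma 1]{lm}, each of the events
\begin{equation}\label{eq:lm}
\chi^2_s>s+2\sqrt{sy}+2y,\qquad \chi^2_s<s-2\sqrt{sy}
\end{equation}
has probability at most $e^{-y}$.

\begin{lemma}\label{lem:re}
Under Assumption~\ref{ass}, with probability at least $1-2e^{-\tau}$,
\[
\tfrac12\Sigma_{SS}\preceq\hS_{SS}\preceq\tfrac32\Sigma_{SS}\qquad\text{for all }|S|\le2k+1 .
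\]
On this event, Lemma~\ref{lem:compare} applies with $\mu=\rho/3$, and $\hat\sigma^2_{v|S}/\sigma^2_{v|S}\in[\frac12,\frac32]$ whenever $|S|\le k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:re}]
For one set $S$ with $|S|\le n/100$, \eqref{eq:ds} with $z=\sqrt n/10$ bounds the failure probability by $2e^{-n/200}$. If $k=\infty$, take $S=V$. Otherwise take a union bound over the at most $e^{3k\tau}$ sets of size $\min\{2k+1,m\}$, and use $n\ge800k\tau$. On the resulting event, $\hS_{SS}\succeq\frac\rho2\diag(\Sigma_{SS})\succeq\frac\rho3\diag(\hS_{SS})$. The last claim holds because residual variances are constrained minima of these quadratic forms.
\end{proof}

Put $\phi(c)=c-1-\log c=\int_1^c(z-1)z^{-1}dz$. The integral form gives
\begin{equation}\label{eq:phi}
\frac{(c-1)^2}{2\max\{c,1\}}\le\phi(c)\le\frac{(c-1)^2}{2\min\{c,1\}}.
\end{equation}
Let $W=\Sigma^{-1/2}\hS\Sigma^{-1/2}$. For a feasible $\Gamma$, let $c_1,\dots,c_m$ be the eigenvalues of $A=\Sigma^{1/2}\Gamma\Gamma^\T\Sigma^{1/2}$. Since $\det\Gamma=\prod_v\Gamma_{vv}$,
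\begin{equation}\label{eq:expand}
\ell(\Gamma)-\ell^\star=\sum_i\phi(c_i)+\tr\{(A-I)(W-I)\}.
\end{equation}
The first term is the population excess loss. It is at least $K(E(\Gamma))$, and it equals $K(E)$ for $\Gamma=\Gamma^\star_E$.

\begin{lemma}\label{lem:conc}
Let Assumption~\ref{ass} hold, and fix a family $\mathcal E$ of at most $m!$ DAGs. With probability at least $1-7e^{-\tau}$, the event of Lemma~\ref{lem:re} holds and:
\begin{enumerate}
\item[i)] $\hat L(E)\ge\ell^\star-100(|E|+m)\tau/n$ for every DAG $E$ with $\deg(E)\le k$;
\item[ii)] $\hat L(E)\le\ell^\star+2K(E)+4a(E)m\tau/n$ for every $E\in\mathcal E$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
For item i), note that $\exp\{-\frac n2(\ell(\Gamma^\star_E)-\ell^\star)\}$ is a likelihood ratio and so has mean one. At most $e^{2s\tau}$ DAGs have $s$ edges. By Markov's inequality,
\begin{equation}\label{eq:lr}
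\ell(\Gamma^\star_E)\ge\ell^\star-2(3|E|+1)\tau/n\quad\text{for all DAGs }E,
\end{equation}
except with probability $\sum_{s\ge0}e^{-(s+1)\tau}\le2e^{-\tau}$.

Next fix a node $v$ and a parent set $S$ of size $s\le k$. The standardized population residuals of $X_v$ on $X_S$ form a standard Gaussian vector $\xi\in\R^n$ that is independent of the observations of $X_S$. Let $\Pi$ be the projection onto the span of those observations. Put $Q=\|\Pi\xi\|^2/n$ and $R=\|(I-\Pi)\xi\|^2/n=\hat\sigma^2_{v|S}/\sigma^2_{v|S}$. If $E_v=S$, then column $v$ contributes exactly $Q+\phi(R)$ to $\ell(\Gamma^\star_E)-\hat L(E)$.

We have $nQ\sim\chi^2_s$ and $nR\sim\chi^2_{n-s}$. By \eqref{eq:lm} with $y=3(s+1)\tau$, except with probability $3e^{-y}$,
\[
Q\le5y/n,\qquad|R-1|\le2\sqrt{y/n}+3y/n .
\]
On the event of Lemma~\ref{lem:re} we also have $|R-1|\le\frac12$. Treating $y\le n$ and $y>n$ separately, we get $\phi(R)\le(R-1)^2\le25y/n$. The failure probabilities over all $(v,S)$ add up to at most $\sum_{s\ge0}3m^{s+1}e^{-3(s+1)\tau}\le2e^{-\tau}$. Hence $\ell(\Gamma^\star_E)-\hat L(E)\le90(|E|+m)\tau/n$ for all $E$ with $\deg(E)\le k$. Together with \eqref{eq:lr}, this proves item i).

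For item ii), fix $E$ and write $K=K(E)$ and $a=a(E)=\max_ic_i$. By \eqref{eq:expand}, $\ell(\Gamma^\star_E)-\ell^\star=K+F$, where $nF=\sum_i(c_i-1)(\chi_i-n)$ and the $\chi_i$ are independent $\chi^2_n$ variables. The numbers $h_i=(c_i-1)/(2a)$ lie in $[-\frac12,\frac12]$. The chi-squared moment generating function and both sides of \eqref{eq:phi} give
\[
\log\mathbb E\,e^{nF/(4a)}=\frac n2\sum_i\phi(1-h_i)\le\frac{n}{8a^2}\sum_i(c_i-1)^2\le\frac{nK}{4a}.
\]
Thus $F\le K+4am\tau/n$, except with probability $e^{-m\tau}$. Since $m!\le e^{(m-1)\tau}$ and $\hat L(E)\le\ell(\Gamma^\star_E)$, item ii) fails with probability at most $e^{-\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\hat E=E(\hG)$. The lower bounds hold by the definition of the optimal values.

\textbf{Part 1).} Here $H_\pi$ is a complete DAG, so $\hat L(H_\pi)=m+\log\det\hS$ by \eqref{eq:L}. This is the minimum of $\tr(\Theta\hS)-\log\det\Theta$ over all positive definite $\Theta$, and is therefore at most $\fopt$. Lemma~\ref{lem:compare} with $k=\infty$, $\mu=\hat\rho\le1$ and $E=H_\pi\supseteq\hat E$ gives
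\[
f(\hG)-\fopt\le\lambda^2|\hat E|+\frac{\lambda^2}{\hat\rho}\Big\{\binom m2-|\hat E|\Big\}\le\binom m2\frac{\lambda^2}{\hat\rho}.
\]

\textbf{Part 2).} By \eqref{eq:ds} with $z=\sqrt n/4$, we have $\frac14\Sigma\preceq\hS\preceq\frac94\Sigma$ with the stated probability. Then $\hat\rho\ge\rho/9$, and part 1 applies.

\textbf{Part 3).} For each ordering $\pi$, let $\mathcal R_\pi$ be the minimum in the statement, and choose a DAG that attains it. These DAGs are non-random. Let $\mathcal E$ consist of them, and work on the event of Lemma~\ref{lem:conc}. Put $\mu=\rho/3$, so that $100\tau/n\le\mu\lambda^2/2$. Define
\[
\Lambda=\ell(\hG)-\ell^\star+100m\tau/n .
\]
Item i) of Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:low}
\fopt_k\ge\ell^\star-100m\tau/n,\qquad \Lambda\ge-\tfrac12\mu\lambda^2|\hat E|.
\end{equation}
Let $E$ be the DAG chosen for $\pi$. Add $\mu\lambda^2|\hat E\cap E|\le\lambda^2|\hat E\cap E|/\mu$ to the inequality of Lemma~\ref{lem:compare}, and use item ii) of Lemma~\ref{lem:conc}. We obtain
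\[
\Lambda+\mu\lambda^2|\hat E|\le2K(E)+\frac{\lambda^2|E|}{\mu}+104\,a(E)\frac{m\tau}n\le\Phi:=\frac{104\,\mathcal R_\pi}{\rho}.
\]
Hence $\Lambda\le\Phi$, and $\lambda^2|\hat E|\le2\Phi/\mu$ by \eqref{eq:low}. Using \eqref{eq:low} again,
\[
f(\hG)-\fopt_k\le\Lambda+\lambda^2|\hat E|\le3\Phi/\mu=936\,\mathcal R_\pi/\rho^2. \qedhere
\]
\end{proof}

\subsection{Guarantees for sparse moral graphs}

In a wrong ordering, an exact representation of a sparse model may need many edges. The oracle inequality asks only for an approximate representation, and we now show that a sparse one exists in every ordering.

The moral graph joins two nodes if they are adjacent in $E^\star$ or share a child. Let $b(r)$ be the largest number of nodes in a ball of radius $r$ of this graph. Let $\kappa>1$ bound the condition number of the population correlation matrix, and put $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

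\begin{corollary}\label{cor:sparse}
Let Assumption~\ref{ass} hold. Let $r\ge0$ be an integer such that $H$ contains every ordered pair of distinct nodes at moral distance at most $r$. With probability at least $1-7e^{-\tau}$, every CW minimum of in-degree at most $k$ satisfies
\[
f(\hG)-\fopt_k\le8000\,\kappa^3m\{\theta^{2r}+b(r)\lambda^2\}.
\]
In particular, suppose that $H$ is complete, $\lambda\le1$, and the moral graph has degree at most $d$, where $d\ge2$. Then, for a constant $C_\kappa$ that depends only on $\kappa$,
\[
f(\hG)-\fopt_k\le C_\kappa\,m\lambda^{2\alpha},\qquad\alpha=\frac{\log(1/\theta^2)}{\log(d/\theta^2)}\in(0,1).
\]
\end{corollary}

For fixed $d$ and $\kappa$ and the typical tuning, the gap per node is thus $\mathcal O\{(\log m/n)^\alpha\}$. It vanishes whenever $n/\log m\to\infty$. If $b(r)$ grows polynomially, as on a lattice, then the choice $r\asymp\log(1/\lambda)$ gives a gap of order $m\lambda^2$ up to powers of $\log(1/\lambda)$.

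\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Give $\Sigma$ a unit diagonal, so that $\rho\ge1/\kappa$. The off-diagonal support of $\Theta=\Sigma^{-1}=\Gamma^\star{\Gamma^\star}^\T$ lies in the moral graph. Fix $\pi$, and let $E\subseteq H_\pi$ consist of the forward pairs at distance at most $r$.

We first bound $K(E)$. Fix $v$, and put $P=P_v$, $D=V\setminus P$ and $z=\Theta_{DD}^{-1}e_v$. The regression of $X_v$ on $X_P$ has coefficients $\beta=-\Theta_{PD}z$ and residual variance $\sigma^2_{v|P}=z^\T\Theta_{DD}z$. A rescaled Chebyshev polynomial $p$ of degree $r$ has $p(0)=1$ and $|p|\le2\theta^r$ on $[\lambda_{\min}(\Theta),\kappa\lambda_{\min}(\Theta)]$. This interval contains the spectrum of $\Theta_{DD}$.

Put $\Delta=p(\Theta_{DD})z$. Then $z-\Delta$ is a polynomial in $\Theta_{DD}$ of degree less than $r$, applied to $e_v$. So $\beta'=-\Theta_{PD}(z-\Delta)$ is supported on $E_v$. Since $\Theta_{DP}\Sigma_{PP}\Theta_{PD}\preceq\|\Sigma\|(\Theta^2)_{DD}\preceq\kappa\Theta_{DD}$,
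\[
\sigma^2_{v|E_v}-\sigma^2_{v|P}\le(\beta-\beta')^\T\Sigma_{PP}(\beta-\beta')\le\kappa\Delta^\T\Theta_{DD}\Delta\le4\kappa\theta^{2r}\sigma^2_{v|P}.
\]
By \eqref{eq:K}, $K(E)\le4\kappa m\theta^{2r}$.

Each column of $\Gamma^\star_E$ has squared norm at most $1/\rho$, and each row has at most $b(r)$ nonzero entries. By the Cauchy--Schwarz inequality, $\|\Gamma^\star_E\|^2\le b(r)/\rho$, so $a(E)\le\kappa b(r)$. Also $|E|\le mb(r)$ and $\tau/n\le\lambda^2$. If $b(r)\le k$, part 3 of Theorem~\ref{thm:main} gives the first claim with the constant $4000$. If $b(r)>k$, then $b(r)\lambda^2\ge1$. In that case we use the bound for radius zero together with $1+\lambda^2\le2b(r)\lambda^2$.

For the second claim, we have $b(r)\le2d^r$. Let $r$ be the largest integer with $d^r\lambda^2\le\theta^{2r}$. Then $(d/\theta^2)^{r+1}>\lambda^{-2}$, and so $\theta^{2r}\le\theta^{-2}\lambda^{2\alpha}$.
\end{proof}

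\section{On the Sharpness of the Guarantees}

Our statistical lower bounds use the following estimate.

\begin{lemma}\label{lem:lower}
If $n\ge400m$, then with probability at least $1-2e^{-m/2}$, every feasible $\Gamma$ satisfies
\[
\ell(\Gamma)\ge\ell^\star+\tfrac12K(E(\Gamma))-50m^2/n .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
By \eqref{eq:ds} with $z=\sqrt m$, we have $\|W-I\|\le\omega:=5\sqrt{m/n}\le\frac14$ with the stated probability. For $|h|\le\frac12$, we have $\max_{c>0}\{h(c-1)-\phi(c)\}=\phi(1-h)\le h^2$. Taking $h=\pm2\omega$ gives $\omega|c-1|\le\phi(c)/2+2\omega^2$. The trace in \eqref{eq:expand} is at least $-\omega\sum_i|c_i-1|$, and the claim follows.
\end{proof}

\subsection{Lower bounds for coordinate descent}

Consider the star with unit variances given by $X_u=\beta X_m+\epsilon_u$ for $u<m$, where $\beta=(100m)^{-1/2}$. Let $\mathcal A$ be the event that $|\hS_{uv}-\Sigma_{uv}|\le\beta^2/10$ for all $u,v$. By Bernstein's inequality, $\mathbb P(\mathcal A)\ge1-2m^2e^{-cn/m^2}$ for an absolute constant $c>0$.

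\begin{proposition}\label{prop:star}
Run CD-$\ell_0$ on this model from the starting point $I$, in the order $1,\dots,m$, with $\lambda\le1/(300m)$ and $n\ge400m$.
\begin{enumerate}
\item If $H$ is complete, then with probability at least $\mathbb P(\mathcal A)-2e^{-m/2}$,
\[
f(\hG)-\fopt\ge\binom{m-1}2\lambda^2-\frac{50m^2}{n}.
\]
\item Let $H$ be the moral graph, with both orientations of each edge. For fixed $m$, as $n\to\infty$ and $\lambda\to0$, the gap $f(\hG)-\fopt$ converges in probability to a positive constant.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\beta_v=\beta^2$ for $v<m$ and $\beta_m=\beta$. On $\mathcal A$, we have $\hS_{uv}\in[0.9\beta_v,1.1\beta_v]$ for $u<v$, and $\hS_{uu}\in[0.99,1.01]$. We show by induction that every iterate has three properties:
\begin{itemize}
\item it is upper triangular;
\item $\Gamma_{vv}\in[\frac12,2]$, and $|\Gamma_{uv}|\le3\beta_v$ for $u<v$;
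\item every forward edge of $H$ that has been visited is present.
\end{itemize}
In a diagonal update, the linear coefficient has absolute value at most $3.3m\beta_v^2\le0.033$, so the root lies in $[\frac12,2]$. In an update of $(u,v)$ with $u<v$, we have $\hS_{uv}\Gamma_{vv}\in[0.45\beta_v,2.2\beta_v]$. The other terms in the sum that defines $\gamma$ total at most $3.3m\beta^2\beta_v=0.033\beta_v$ in absolute value. Hence $0.4\beta_v\le|\gamma|\le3\beta_v$ and $\hS_{uu}\gamma^2\ge\beta^4/9\ge\lambda^2$, so the edge is kept. The same bounds cover spacer steps. A backward edge is visited only after its reverse is present, and is therefore rejected.

The output thus contains exactly the forward edges of $H$. In case 1 it has $\binom m2$ edges, while $\fopt\le\ell^\star+(m-1)\lambda^2$. Lemma~\ref{lem:lower} gives the claim. In case 2 the output is $\hG_E$ with $E=\{(u,m):u<m\}$. The gap converges to $K(E)=-\log\det\Sigma_{SS}$, where $S=\{1,\dots,m-1\}$. This is positive by Hadamard's inequality.
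\end{proof}

Take $\lambda^2\asymp\log m/n$ and $n\ge Cm^2\log m$ with $C$ large. Case 1 then shows that the rate $m^2\log m/n$ is exact. Case 2 shows that \eqref{eq:old} does not extend to every super-structure containing $E^\star$. The argument of \citet{xu25} takes an absent edge that closes no cycle to have failed the threshold test, but an edge outside $H$ is never tested. \citet{nandy} observed a similar failure for restricted greedy search.

The factor $1/\hat\rho$ in Theorem~\ref{thm:main} is also necessary.

\begin{proposition}
Let $H$ be complete and let $\rho_0\in(0,1)$. There are correlation matrices $\hS$ and CW minima $\hG$, indexed by $\lambda$, such that $\lim_{\lambda\to0}\hat\rho\ge\rho_0$ and
\[
\liminf_{\lambda\to0}\frac{f(\hG)-\fopt}{\lambda^2}\ge\frac1{\rho_0}\binom{m-2}2-\binom m2 .
\]
\end{proposition}

\begin{proof}
Put $\psi=(1-\rho_0)/(1+\rho_0)$ and $s=(1-\psi^2)^{1/2}$. Define a symmetric matrix $\hS$ by
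\[
\hS_{vv}=1,\qquad\hS_{v-1,v}=\psi,\qquad\hS_{uv}=\psi\hS_{u,v-1}+(-1)^us\lambda\quad(u\le v-2).
\]
As $\lambda\to0$, it tends to $\Sigma_0=(\psi^{|u-v|})$, and
\begin{equation}\label{eq:ar}
z^\T\Sigma_0^{-1}z=z_1^2+s^{-2}\sum_{u\ge2}(z_u-\psi z_{u-1})^2 .
\end{equation}
The absolute row sums of $\Sigma_0^{-1}$ are at most $(1+\psi)^2/s^2=1/\rho_0$, so $\lambda_{\min}(\Sigma_0)\ge\rho_0$.

Let $\hG$ have first column $e_1$, and $v$th column $(e_v-\psi e_{v-1})/s$ for $v\ge2$. In column $v$ we have $g_v=g_{v-1}=0$ and $g_u=(-1)^u\lambda$ for $u\le v-2$. Every backward edge closes a cycle. By Proposition~\ref{prop:cw}, $\hG$ is a CW minimum for small $\lambda$.

Minimizing $\ell_v$ over the coordinates $P=\{1,\dots,v-1\}$ lowers it by $g_P^\T\hS_{PP}^{-1}g_P$. For $v\ge3$, this is at least $(v-3-o(1))\lambda^2/\rho_0$, by \eqref{eq:ar} in dimension $v-1$. Doing so in every column raises the penalty by at most $\binom m2\lambda^2$.
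\end{proof}

\subsection{A lower bound for all polynomial-time methods}

The next result shows that the rate is not a weakness of coordinate descent. An algorithm is understood to read polynomially many bits of each observation.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon,\delta\in(0,1)$. Let $n$ and $\lambda^2$ be functions of $m$ that are computable in time polynomial in $m$. Suppose that $n$ is polynomially bounded, $n\lambda^2\to\infty$, and $\lambda^2\le m^{-1-\delta}$ for large $m$. Suppose that a randomized polynomial-time algorithm returns, with probability at least $2/3$, a feasible $\Gamma$ with
\[
f(\Gamma)-\fopt\le(1-\varepsilon)\binom m2\lambda^2,
\]
for all large $m$ and all models with $\|\Sigma-I\|\le\varepsilon$ and $|E^\star|\le\varepsilon m^2$. Then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. The conditions hold for $\lambda^2\asymp\log m/n$ and $n=\lceil m^c\rceil$ with any rational $c>1$. On these models $m/n\to0$, so $\hat\rho\ge(1-\varepsilon)/(1+\varepsilon)-o_P(1)$. The upper bound of Theorem~\ref{thm:main} and the lower bound of Theorem~\ref{thm:hard} therefore agree in their leading constant as $\varepsilon\to0$.

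Fitting a complete DAG always gives a gap of at most $\binom m2\lambda^2$. Theorem~\ref{thm:hard} thus says that, in the worst case, no efficient method does noticeably better than this trivial fit. Better guarantees need additional structure, such as that in Corollary~\ref{cor:sparse} or in the next section.

\section{Exact Recovery under a Suitable Ordering}

When a CW minimum shares a topological ordering with $E^\star\subseteq H$, and both have in-degree at most $k$, part 3 of Theorem~\ref{thm:main} bounds the gap by a multiple of $(|E^\star|+m)\lambda^2$. A condition on the edge weights gives more.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass} hold with $\lambda^2\ge5000\tau/(\rho^2n)$. Suppose that
\[
|B^\star_{uv}|(\Sigma_{uu}/\Omega^\star_{vv})^{1/2}\ge12\lambda/\rho\qquad\text{for all }(u,v)\in E^\star.
\]
With probability at least $1-3e^{-\tau}$, the following holds for all $H\supseteq E^\star$. Every CW minimum of in-degree at most $k$ that shares a topological ordering with $E^\star$ equals $\hG_{E^\star}$ and has edge set $E^\star$.
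\end{theorem}

The proof, in Appendix~\ref{app:exact}, is in the spirit of the results of \citet{zhang} on local solutions in regression. To apply the theorem, let $O$ be a topological ordering of $E^\star$, and run CD-$\ell_0$ from $\diag(\hS)^{-1/2}$ with the super-structure $H_O$. By Theorem~\ref{thm:conv}, the output is the true DAG. The ordering may be estimated from the same data, for example by the method of \citet{chen}. Markov equivalent DAGs have equal scores, so the gap is exactly zero whenever a global minimizer lies in the true equivalence class.

\section{Discussion}

We have shown that, for an unrestricted search, the worst-case optimality gap of coordinate descent is of order $m^2\lambda^2$, and that no efficient method does better unless $\mathsf{NP}=\mathsf{RP}$. The bound needs a sample size linear in $m$, and its adaptive version needs only a logarithmic one.

Three questions remain. Our results concern the limit of the iterates and do not bound the number of sweeps. We do not know whether the exponent $\alpha$ in Corollary~\ref{cor:sparse} is optimal. Finally, our application of Theorem~\ref{thm:exact} uses the ordering to remove backward edges. It would be useful to know when a valid order of updates is enough by itself.

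\appendix

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Give $\hS$ a unit diagonal. For the first claim, put $k=\infty$ and $\mu=\hat\rho$, which is almost surely positive. For the second, work on the event of Lemma~\ref{lem:re} and put $\mu=\rho/3$. We also exclude the event that
\begin{equation}\label{eq:tie}
\log\big(\hat\sigma^2_{v|S}/\hat\sigma^2_{v|S\cup\{u\}}\big)=\lambda^2\quad\text{for some $u$, $v$ and $S$ with }|S|<k .
\end{equation}
This event is null, because the sample partial correlations involved have densities.

\emph{The iterates are sparse and bounded.} Each update changes one column and does not increase that column's part of $f$. A column $x$ with at most $k$ parents satisfies
\begin{equation}\label{eq:coercive}
\ell_v(x)\ge-2\log x_v+\mu\|x\|^2\ge1+\log\mu .
\end{equation}
If $d_{\max}\le k$, all iterates have in-degree at most $k$. Otherwise the starting point is $I$, at which each column has value $1$. By \eqref{eq:coercive}, an iterate with $s\le k$ parents of $v$ has $s\lambda^2\le\log(3/\rho)<k\lambda^2$, so in fact $s<k$. Parents are added one at a time, so the in-degree never exceeds $k$. By \eqref{eq:coercive} again, the iterates stay in a compact set of matrices with positive diagonal, and $f$ decreases to a finite limit $f_\infty$.

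\emph{The support stabilizes.} A spacer step adds no edge, and it lowers $f$ by at least $\lambda^2$ if it deletes one. So spacer steps eventually preserve the edge set. Let $E$ be an edge set that occurs infinitely often. Then infinitely many spacer steps start from it.

An exact coordinate minimization that moves an entry by $s$ lowers $\ell$ by at least $s^2$. Hence the moves within these spacer steps tend to zero. Each partial derivative vanishes just after its update, and $\nabla\ell$ is uniformly continuous on the compact set. So, along these steps, the gradient tends to zero on $E$ and on the diagonal. Strong convexity on these coordinates gives
\[
f_\infty=\hat L(E)+\lambda^2|E| .
\]
If two recurring edge sets differed by exactly one edge, this identity and \eqref{eq:L} would imply \eqref{eq:tie}. Eventually only recurring edge sets appear, and consecutive ones differ by at most one edge. The edge set is therefore eventually equal to a fixed $E$.

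\emph{The limit is a CW minimum.} We now have $\ell\to\hat L(E)$, so the iterates converge to $\hG_E$ by strong convexity. Condition i) of Proposition~\ref{prop:cw} holds at $\hG_E$. In every late sweep, the edges of $E$ pass the threshold test, and the other edges of $H$ that close no cycle fail it. Taking limits gives conditions ii) and iii). \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

A \emph{triangle decomposition} of a graph is a partition of its edges into triangles. Deciding whether one exists is NP-complete \citep{holyer}. Given a graph, we build a model with a large block of variables $Y$ and a small block $Z$. Conditioning on variables of $Z$ that encode a decomposition makes the coordinates of $Y$ independent. In an ordering that encodes no decomposition, almost every pair in $Y$ needs an edge.

Let the graph have $p$ vertices and $h\ge1$ triangles, so that $h\le p^3/6$. By adding isolated vertices, we may take $p$ as large as needed. All limits are as $p\to\infty$. Put
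\[
q=2p^{\lceil66/\delta\rceil},\quad t=2pq,\quad N=p^4t,\quad m=N+hq,\quad\eta=\frac1{p^4N},\quad\zeta=p^{-12}.
\]
Then $m$ is polynomial in $p$, and $hq\le N/p^2$. Let $U$ be an $N\times pq$ standard Gaussian matrix. We write $U_J$ for its rows indexed by $J$, and $U_v$ for a single row.

\begin{lemma}\label{lem:spread}
With probability $1-o(1)$, we have $\|U\|\le3\sqrt N$, and $\|U_Jz\|\ge\zeta\sqrt t\,\|z\|$ for all $z$ and all $J$ with $|J|\ge t$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:ds}. For the second, it suffices to treat $|J|=t$. There are at most $(ep^4)^t$ such sets. The unit sphere of $\R^{t/2}$ has a net of mesh $\zeta/(3p^2)$ with at most $(9p^2/\zeta)^{t/2}=(3p^7)^t$ points. For a fixed $J$ and a fixed unit vector $z$, the Chernoff bound for $\chi^2_t$ gives
\[
\mathbb P\big(\|U_Jz\|\le2\zeta\sqrt t\big)\le(4e\zeta^2)^{t/2}\le(4\zeta)^t .
\]
The union bound over sets and net points is $(12e/p)^t=o(1)$. Passing from the net to the sphere loses at most $3\sqrt N\zeta/(3p^2)=\zeta\sqrt t$.
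\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a matrix $U$ with the properties in Lemma~\ref{lem:spread}.

\textbf{Step 1: The model.} Let $F=(w_1,\dots,w_h)\in\{0,1\}^{p\times h}$ hold the vertex indicators of the triangles. Let $T$ be the adjacency matrix plus half the diagonal matrix of degrees. For $S\subseteq\{1,\dots,h\}$, put
\[
M(S)=T-\sum_{i\in S}w_iw_i^\T .
\]
We always have $\|M(S)\|\le3p/2+3h\le p^3$. If $S$ is a decomposition, then $M(S)=0$. Otherwise some off-diagonal entry of $M(S)$ is a nonzero integer, so $\|M(S)\|_F\ge1$.

Let $X=(Y,Z)$, where $Y\in\R^N$ and $Z=(Z_{ji})$ has one coordinate for each copy $j\le q$ and each triangle $i\le h$. Set
\[
\Cov(Z)=I,\qquad\Cov(Y,Z)=\sqrt\eta\,U(I_q\otimes F),\qquad\Cov(Y)=I+\eta U(I_q\otimes T)U^\T .
\]
Then $\|\Sigma-I\|\le9/p+3/\sqrt p\le\min\{\varepsilon,\frac12\}$ for large $p$. Given the variables $\{Z_{ji}:i\in S_j,\ j\le q\}$, the conditional covariance of $Y$ is
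\begin{equation}\label{eq:cond}
I+\eta UMU^\T,\qquad M=\diag\big(M(S_1),\dots,M(S_q)\big).
\end{equation}

\textbf{Step 2: A decomposition gives a sparse DAG.} Suppose that $S$ is a decomposition. Place all $Z_{ji}$ with $i\in S$ first, then $Y$, and then the rest of $Z$. Regressing each variable on its predecessors gives a structural equation model for $X$. By \eqref{eq:cond}, it has no edge within $Y$. Hence $|E^\star|\le hqm\le m^2/p^2\le\varepsilon m^2$, and
\begin{equation}\label{eq:yes}
\fopt\le\ell^\star+\lambda^2m^2/p^2 .
\end{equation}

\textbf{Step 3: Other orderings are expensive.} Call an ordering \emph{revealing} if, for some initial segment and some copy $j$, the triangles $i$ with $Z_{ji}$ in that segment form a decomposition. This can be checked in polynomial time. Let $E$ be a DAG with a topological ordering that is not revealing. We claim that
\begin{equation}\label{eq:no}
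\tfrac12K(E)+\lambda^2|E|\ge\lambda^2\Big\{\binom N2-\frac{N^2}p-Nt\Big\}=(1-o(1))\binom m2\lambda^2 .
\end{equation}

For a node $v$ of $Y$, let $M_v$ be the matrix $M$ of \eqref{eq:cond} for the $Z$-nodes that precede $v$. Each of its $q$ blocks has Frobenius norm at least one. Call $v$ \emph{good} if $\|M_vU_v^\T\|^2\ge\zeta^2q/2$.

We first show that most nodes of $Y$ are good. Cut the ordering into $2h\le p^3$ intervals, each containing $q/2$ nodes of $Z$. In a given interval, at least $q/2$ copies have no node, so their blocks are constant on the interval. Let $M'$ keep these blocks and set the others to zero. For any set $J$ of $t$ nodes of $Y$ in the interval, Lemma~\ref{lem:spread} gives
\[
\sum_{v\in J}\|M_vU_v^\T\|^2\ge\|U_JM'\|_F^2\ge\zeta^2t\|M'\|_F^2\ge t\,\zeta^2q/2 .
\]
So $J$ contains a good node. In total, at most $p^3t=N/p$ nodes of $Y$ are not good.

Now fix a good node $v$, and let $Q$ be the set of earlier nodes of $Y$. Consider the regression of $Y_v$ on all its predecessors. By \eqref{eq:cond}, the coefficients of $Y_Q$ are
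\[
\beta=(I+\eta U_QM_vU_Q^\T)^{-1}\eta U_QM_vU_v^\T=U_Qz,\qquad
z=\eta(I+\eta M_vU_Q^\T U_Q)^{-1}M_vU_v^\T .
\]
Since $\|\eta M_vU_Q^\T U_Q\|\le9/p<1$, we have $\|z\|^2\ge\eta^2\zeta^2q/8$.

Let $J=Q\setminus E_v$, and suppose that $|J|\ge t$. By Lemma~\ref{lem:spread} and the identity $tq\eta^2=p^{-17}/2$,
\[
\|\beta_J\|^2=\|U_Jz\|^2\ge\zeta^4tq\eta^2/8=p^{-65}/16 .
\]
The eigenvalues of $\Sigma$ lie in $[\frac12,2]$. So $\sigma^2_{v|E_v}-\sigma^2_{v|P_v}\ge\|\beta_J\|^2/2$ and $\sigma^2_{v|P_v}\le2$. The term $K_v$ of \eqref{eq:K} therefore satisfies
\[
K_v\ge\log(1+p^{-65}/64)\ge p^{-65}/128\ge2m\lambda^2,
\]
where we used $m\lambda^2\le m^{-\delta}\le q^{-\delta}\le p^{-66}$ and $p\ge256$. If instead $|J|<t$, then $|E_v|\ge|Q|-t$.

In both cases $K_v/2+\lambda^2|E_v|\ge\lambda^2(|Q|-t)$. The numbers $|Q|$ add up to $\binom N2$ over all nodes of $Y$, and the nodes that are not good account for at most $N^2/p$ of this sum. This proves \eqref{eq:no}.

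\textbf{Step 4: The reduction.} Draw $U$, form $\Sigma$, and reject if $\|\Sigma-I\|>\frac12$. Otherwise draw $n$ samples and run the algorithm within its time bound. Compute a topological ordering of its output, and accept exactly when that ordering is revealing. We never accept a graph that has no decomposition.

Suppose that a decomposition exists. By Steps 1 and 2, the model belongs to the class in the theorem. Also $n\ge\lambda^{-2}\ge400m$ for large $p$, so Lemma~\ref{lem:lower} applies. On its event, \eqref{eq:yes} and \eqref{eq:no} show that every feasible $\Gamma$ with a non-revealing ordering has
\[
f(\Gamma)-\fopt\ge(1-o(1))\binom m2\lambda^2-\frac{50m^2}n>(1-\varepsilon)\binom m2\lambda^2,
\]
since $n\lambda^2\to\infty$. We therefore accept with probability at least $2/3-o(1)$.

Finally, Gaussian variables and the square root of the well-conditioned matrix $\Sigma$ can be computed to polynomially many bits in polynomial time. With enough bits, the digits that the algorithm reads agree with those of an exact sample with probability $1-o(1)$. So triangle decomposition lies in $\mathsf{RP}$.
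\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

First give $\Sigma$ a unit diagonal, and put $\mu=\rho/3$. Each column of $\Gamma^\star$ has squared norm at most $1/\rho$. The condition on the weights thus gives $\deg(E^\star)\le\rho/(144\lambda^2)\le k$.

Fix $v$ and put $T=E^\star_v$. The $v$th column of $\hG_{E^\star}$ is $y=(e_v-\hat B_{\cdot v})/\hat\sigma_{v|T}$, where $\hat B_{\cdot v}$ holds the least squares coefficients on $T$. Condition on the observations of the non-descendants of $v$ in $E^\star$.
\begin{itemize}
\item For $u\in T$, the error $\hat B_{uv}-B^\star_{uv}$ is centered Gaussian with variance $\Omega^\star_{vv}(\hS_{TT}^{-1})_{uu}/n$.
\item For any other non-descendant $u$, the variable $\hat\sigma_{v|T}\,g_u(y)$ is centered Gaussian with variance at most $\Omega^\star_{vv}\hS_{uu}/n$.
\end{itemize}
Except with probability $m^2e^{-3\tau}\le e^{-\tau}$, all these variables are within $\sqrt{6\tau}$ standard deviations of zero. On the event of Lemma~\ref{lem:re}, we have $(\hS_{TT}^{-1})_{uu}\le2/\rho$, and both $\hS_{uu}$ and $\hat\sigma^2_{v|T}/\Omega^\star_{vv}$ lie in $[\frac12,\frac32]$. In the two cases we obtain, respectively,
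\begin{equation}\label{eq:oracle}
\hS_{uu}^{1/2}|y_u|\ge\frac1{\sqrt3}\Big(\frac{12\lambda}\rho-\sqrt{\frac{12\tau}{\rho n}}\Big)\ge\frac{2\lambda}\mu,
\qquad
\hS_{uu}^{-1/2}|g_u(y)|\le\sqrt{\frac{12\tau}n}\le\frac{\mu\lambda}2 .
\end{equation}

These bounds are invariant under rescaling, so we now give $\hS$ a unit diagonal. Let $x$ be the $v$th column of a CW minimum as in the statement, and let $S$ be its parent set. Because the two graphs share an ordering, $S$ consists of non-descendants of $v$ in $E^\star$, and no edge from $T$ to $v$ closes a cycle. The vector $g(x)$ vanishes on $S\cup\{v\}$, and $g(y)$ vanishes on $T\cup\{v\}$. Strong convexity, Proposition~\ref{prop:cw} and \eqref{eq:oracle} give
\begin{align*}
\mu\|x-y\|^2\le(x-y)^\T\{g(x)-g(y)\}
&\le\lambda\sum_{u\in T\setminus S}|y_u|+\frac{\mu\lambda}2\sum_{u\in S\setminus T}|x_u|\\
&\le\frac\mu2\sum_{u\in T\setminus S}y_u^2+\frac\mu2\sum_{u\in S\setminus T}x_u^2\le\frac\mu2\|x-y\|^2 .
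\end{align*}
Hence $x=y$. By \eqref{eq:oracle}, its parent set is $T$. \qed

\end{document}
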